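\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Settling Kro\'o's Conjecture via Ratio-Based Approximation with Homogeneous Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies approximation by homogeneous polynomials on the boundary of an origin-symmetric convex body in $\R^d$. Kro\'o conjectured that every continuous function on such a surface is a uniform limit of sums of two homogeneous polynomials. This was known in the plane, for polytopes, and for smooth bodies. We prove it for all bodies in all dimensions. Polynomials of degrees $n$ and $n+1$ achieve the error $C(d)(\omega(f,1/n)+\|f\|_\infty/\log n)$, with a constant independent of the body. The logarithmic term is optimal for every body that is not smooth. The main tool is a polynomial division module, constructed as a marginal of a ridge kernel. As a consequence, every norm is approximated by the $n$th root of a form of even degree $n$ with relative error $O(1/(n\log n))$, and this order is sharp.
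\end{abstract}

\section{Introduction}
A basic question about any family of approximants is whether it satisfies a Weierstrass theorem. Let $H_n$ be the space of real homogeneous polynomials, or forms, of degree $n$ on $\R^d$, where $d\ge2$. Since powers of linear forms span $H_n$, this space consists of the marginals of a single dot-product kernel:
\[
H_n=\Big\{x\mapsto\int_{[-1,1]^d}(x^\top y)^n g(y)\,dy:\ g\in L^1([-1,1]^d)\Big\}.
\]
The natural domain for a form is a surface surrounding the origin. We take the unit sphere $S=\partial K$ of a norm $\|\cdot\|$ with unit ball $K$.

Ratios of forms are easy to use on $S$. For even $n$, the ratio $h(x)/|x|^n$ with $h\in H_n$ is constant on rays, where $|\cdot|$ is the Euclidean norm. By the Weierstrass theorem on the Euclidean sphere, such ratios approximate every even continuous function on $S$. The following conjecture, stated in \cite{BK,Var}, says that the division is unnecessary.

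\begin{conjecture}[Kro\'o]
For every origin-symmetric convex body $K\subset\R^d$ and every $f\in C(\partial K)$, there are $h_n\in H_n$ such that $h_n+h_{n+1}\to f$ uniformly on $\partial K$.
\end{conjecture}

Two forms are needed because each form is even or odd. The usual way to turn a polynomial into a form is to homogenize it with a linear form $\ell$ that supports $K$. This introduces a factor $\ell^n$, which causes three difficulties. First, near a corner $\ell^n$ changes by a constant factor over a distance $1/n$, so it cannot be treated as locally constant. Second, the singular points of a general body may be dense, and their normal cones may degenerate. Third, a polynomial that compensates for $\ell^n$ near one point must remain under control on the rest of the surface.

\paragraph{Related work and background}
Benko and Kro\'o \cite{BK} and Varj\'u \cite{Var} proved the conjecture for $d=2$ by weighted potential theory, and Totik \cite{Tot} gave another proof of that case. In higher dimensions it was proved for $C^{1+\varepsilon}$ surfaces in \cite{BK}, and for polytopes and positively curved $C^2$ surfaces in \cite{Var}. Kro\'o and Szabados \cite{KS} covered all smooth bodies, meaning those with a unique supporting hyperplane at each boundary point. They also proved the $L^p$ version for all bodies when $1\le p<\infty$. To our knowledge, the uniform statement has remained open for every $d\ge3$. In a related direction, Barvinok \cite{Bar} approximated an arbitrary norm by the $n$th root of a sum-of-squares form, with relative error $O(\log n/n)$ in fixed dimension.

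\paragraph{Our approach and scope}
Our construction resembles a scheme of Sun et al.\ \cite{Sun}, who approximate ratios of kernel-induced marginals by SignReLU networks. They reduce a marginal to the univariate profile of its kernel, apply a division module where the denominator is not too small, and treat the remaining region separately. Their activation provides division exactly. For forms we must build an approximate division module, and we use it to cancel $\ell^n$. No theorem of \cite{Sun} is needed.

Several ingredients are classical. Localization followed by homogenization comes from \cite{BK,KS}. The rate $1/\log n$ is familiar from approximation on the line with the weight $e^{-|t|}$ \cite{FGR,Lub}. Lemma~\ref{lem:ridge} uses the generating function of the Mittag-Leffler polynomials; a closely related expansion is applied to that weight in \cite{BiK}. Products of sinc functions, as in Proposition~\ref{prop:kernel}, go back to Ingham \cite{Ing}. The new steps are a relative-error estimate that is uniform over a class of multivariate weights, and the use of John's ellipsoid of a cap of the polar body to bring every local weight into that class.

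\paragraph{Our contributions}
\begin{itemize}
\item Density with a rate. We prove the conjecture, with error at most $C(d)(\omega(f,1/n)+\|f\|_\infty/\log n)$ for every $K$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:kroo}).
\item Optimality. The term $1/\log n$ is necessary for every non-smooth $K$ (Theorem~\ref{thm:lower}). This also determines the exact order of approximation of a non-smooth norm by roots of forms (Corollary~\ref{cor:norm}).
\end{itemize}

\section{Analysis on ``$\frac pF$-type'' functions}
In this section we construct the division module. Given a rapidly growing function $F$, it is a polynomial $p$ such that $p/F$ is close to $1$ on a large ball and bounded everywhere. Fix $L\ge1$ and put
\begin{equation}\label{eq:par}
\gamma=\frac1{200L\sqrt d},\qquad R=n^\gamma,\qquad T=\frac{\log n}{16},\qquad k=\lfloor\sqrt n\rfloor .
\end{equation}
Here and in Appendix~\ref{app:div}, the constants $C$ and $n_0$ depend only on $d$ and $L$, and may change from line to line.

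\begin{theorem}\label{thm:div}
Let $n\ge n_0$, and let $F:\R^d\to[1,\infty)$ satisfy, for all $v,w\in\R^d$,
\begin{equation}\label{eq:class}
F(0)=1,\qquad F(v)\ge\Big(1+\frac{|v|}n\Big)^n,\qquad
\Big|\log\frac{F(v)}{F(w)}\Big|\le L|v-w|.
\end{equation}
Then there is a real polynomial $p$ of degree at most $k$ such that
\begin{enumerate}
\item[(a)] $|p(v)/F(v)-1|\le C/\log n$ for $|v|\le R$;
\item[(b)] $|p(v)|\le2F(v)$ for all $v\in\R^d$;
\item[(c)] $|p(v)|\le C(2\max\{1,|v|\})^k$ for all $v\in\R^d$.
\end{enumerate}
\end{theorem}

Two auxiliary results are used. The first gives a smoothing kernel whose frequencies are only logarithmically large. The second replaces waves of such frequencies by ridge polynomials. We write $\widehat G(\eta)=\int G(v)e^{-iv^\top\eta}\,dv$.

\begin{prop}\label{prop:kernel}
For $n\ge n_0$ there is a probability density $\kappa$ on $\R^d$ such that $\widehat\kappa(\eta)=0$ for $|\eta|>T$ and
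\[
\int_{\R^d}\big(e^{L\min\{|w|,R\}}-1\big)\kappa(w)\,dw\le\frac C{\log n}.
\]
\end{prop}

\begin{lemma}\label{lem:ridge}
For $|\eta|\le T$ there is a complex polynomial $\Phi(v,\eta)$ in the variable $v^\top\eta$, of degree at most $k$, such that
\[
\big|e^{iv^\top\eta}-\Phi(v,\eta)\big|\le2^{|v|}\,n^{1/4}\exp(-n^{1/4}),\qquad v\in\R^d.
\]
Its coefficients as a polynomial in $v$ are bounded measurable functions of $\eta$.
\end{lemma}

\noindent\textbf{Sketch proof of Theorem~\ref{thm:div}.}
We truncate $F$ outside the ball of radius $R$ and convolve with $\kappa$, at a relative cost of $C/\log n$. The result is a marginal $\int e^{iv^\top\eta}g(\eta)\,d\eta$ with $\|g\|_1\le e^{CR}$. Replacing the kernel by $\Phi$ gives a polynomial. The additional error is negligible because $\gamma<1/4$. Full proofs of all three statements are in Appendix~\ref{app:div}.

\section{Error Analysis of homogeneous approximation}
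We now apply the module on small patches of the surface and add the resulting forms. From here on $L=d$ in \eqref{eq:par}. Constants depend only on $d$ unless stated otherwise.

\subsection{Problem Formulation}
For a real function $f\in C(S)$, let $\|f\|_\infty=\max_S|f|$ and define
\[
E_n(f)=\inf_{h\in H_n}\|f-h\|_\infty,\qquad
\omega(f,t)=\sup_{\substack{x,x'\in S\\ \|x-x'\|\le t}}|f(x)-f(x')|.
\]
We say that $f$ has the parity of $n$ if $f(-x)=(-1)^nf(x)$ on $S$.

\paragraph{Normalization.}
Let $B$ be the closed Euclidean unit ball. John's theorem \cite{John} states that every convex body $\Gamma\subset\R^d$ satisfies
\begin{equation}\label{eq:john}
y_0+AB\subset\Gamma\subset y_0+d\,AB
\end{equation}
for some point $y_0$ and some symmetric positive definite matrix $A$. If $\Gamma=-\Gamma$, one can take $y_0=0$ and replace $d$ by $\sqrt d$. Our problem is invariant under linear changes of variables, so we assume
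\begin{equation}\label{eq:norm}
|x|\le\|x\|\le\sqrt d\,|x|.
\end{equation}
Every norm satisfies, for nonzero $u$ and $u'$,
\begin{equation}\label{eq:radial}
\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}.
\end{equation}
Hence radial projection between $S$ and $\partial B$ is bi-Lipschitz, and any $x,x'\in S$ are joined in $S$ by a path of length at most $C\|x-x'\|$. Subdividing this path gives
\begin{equation}\label{eq:mod}
\omega(f,\lambda t)\le C(1+\lambda)\,\omega(f,t),\qquad\lambda,t>0.
\end{equation}

\paragraph{The Patches.}
Put $\delta=R/(4n)\le1/4$ and $U(z)=\{x\in S:\|x-z\|\le\delta\}$. There are points $z_1,\dots,z_m\in S$, with $m\le Cn^{d-1}$, and smooth even functions $b_j\ge0$ on $\R^d\setminus\{0\}$, constant on rays, such that
\begin{equation}\label{eq:part}
\begin{gathered}
\sum_{j=1}^mb_j=1,\qquad b_j=0\ \text{ on }S\setminus\big(U(z_j)\cup U(-z_j)\big),\\
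|\partial^\alpha b_j(u)|\le C(d,\alpha)\,(\delta|u|)^{-|\alpha|}\quad\text{for every multi-index }\alpha .
\end{gathered}
\end{equation}
This standard partition of unity is constructed in Appendix~\ref{app:part}.

\subsection{Division Error}
The first task is to find a form that is close to $1$ on a patch and bounded on $S$. Most of its degree should lie in a power of a linear form, since that power will later be used for homogenization.

\begin{prop}\label{prop:one}
Let $n\ge n_0$ and $z\in S$. There are a linear form $\ell$ and a form $P\in H_k$ such that, with $D=\ell^{\,n-k}P$,
\begin{enumerate}
\item[(i)] $\ell\ge1/2$ and $|D-1|\le C/\log n$ on $U(z)$;
\item[(ii)] $|\ell|\le1$, $|D|\le2$ and $|P|\le C(2n)^k$ on $S$.
\end{enumerate}
\end{prop}

We do not take $\ell$ to be a supporting functional. All functionals that support $K$ on $U(z)$ lie in one cap of the polar body, and $\ell$ is the center of John's ellipsoid of this cap. In the coordinates given by the ellipsoid, $\ell^{-n}$ agrees on $U(z)$ with a function satisfying \eqref{eq:class} with $L=d$, whatever the shape of $K$. The proof is in Appendix~\ref{app:one}.

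\subsection{Localization Error}
Next we approximate each piece $b_jf$.

\begin{prop}\label{prop:local}
Let $n\ge n_0$, and let $f\in C(S)$ have the parity of $n$. For each $j$ there is $h^{(j)}\in H_n$ such that, on $S$,
\[
|h^{(j)}-b_jf|\le C\Big(\omega\big(f,\tfrac1n\big)+\frac{\|f\|_\infty}{\log n}\Big)b_j+C\|f\|_\infty n^{-d}.
\]
\end{prop}

\noindent\textbf{Sketch proof.}
We take $h^{(j)}(x)=D(x)\,q(x/\ell(x))$, where $q$ is an ordinary polynomial approximation of the radial extension of $b_jf$. Where $|\ell|\ge1/4$, Jackson's theorem and Proposition~\ref{prop:one} bound the error. Where $|\ell|<1/4$, the factor $\ell^{\,n-k}$ overcomes the growth of $q$. See Appendix~\ref{app:local} for the full proof.

\subsection{Total Error}
Adding the local estimates gives the main result.

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$ be any origin-symmetric convex body, let $n\ge2$, and let $f\in C(\partial K)$ have the parity of $n$. Then
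\[
E_n(f)\le C(d)\Big(\omega\big(f,\tfrac1n\big)+\frac{\|f\|_\infty}{\log n}\Big).
\]
\end{theorem}
\begin{proof}
For $n<n_0$ take $h=0$ and enlarge the constant. Otherwise take $h=\sum_jh^{(j)}$. Since $\sum_jb_j=1$, the first terms in Proposition~\ref{prop:local} add up to the stated bound. Since $m\le Cn^{d-1}$, the second terms contribute at most $C\|f\|_\infty/n$.
\end{proof}

\begin{corollary}\label{cor:kroo}
Kro\'o's conjecture holds. For every $f\in C(\partial K)$ there are $h_n\in H_n$, $n\ge2$, with
\[
\|f-h_n-h_{n+1}\|_\infty\le C(d)\Big(\omega\big(f,\tfrac1n\big)+\frac{\|f\|_\infty}{\log n}\Big).
\]
\end{corollary}
\begin{proof}
Choose $h_n$ by applying Theorem~\ref{thm:main} to $\frac12\big(f(x)+(-1)^nf(-x)\big)$. The norm and the modulus of continuity of this function are at most those of $f$.
\end{proof}

A single corner forces the logarithmic term.

\begin{theorem}\label{thm:lower}
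Suppose that $K$ has more than one supporting hyperplane at $z\in S$. There is $c=c(K,z)>0$ such that, for all $f\in C(S)$ and $n\ge3$,
\[
E_n(f)+\omega\big(f,\tfrac1n\big)\ge\frac{c\,|f(z)|}{\log n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In particular, if $f$ is even and H\"older continuous with $f(z)\ne0$, then $E_n(f)$ has exact order $1/\log n$ along even $n$. The case $f=1$ has a geometric meaning.

\begin{corollary}\label{cor:norm}
For every norm on $\R^d$ and every even $n\ge n_0(d)$, there is a nonnegative $h\in H_n$ such that
\[
\sup_{x\ne0}\Big|\frac{h(x)^{1/n}}{\|x\|}-1\Big|\le\frac{C(d)}{n\log n}.
\]
If $K$ is not smooth, the left side is at least $c(K)/(n\log n)$ for every nonnegative $h\in H_n$.
\end{corollary}
\begin{proof}
By homogeneity it suffices to consider $x\in S$. Theorem~\ref{thm:main} gives $h$ with $|h-1|\le C/\log n\le1/2$ on $S$, and then $|h^{1/n}-1|\le2|h-1|/n$. Conversely, if $|h^{1/n}-1|\le\epsilon\le1/n$ on $S$, then $|h-1|\le2n\epsilon$ there. Theorem~\ref{thm:lower} gives $2n\epsilon\ge c/\log n$.
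\end{proof}

\section{Conclusion}
Sums of two forms are dense in the continuous functions on every origin-symmetric convex surface. A division module of degree at most $\sqrt n$ cancels the factor introduced by homogenization, with an error that is uniform over all convex bodies of a given dimension. The resulting order $1/\log n$ is exact as soon as the surface has a corner. We have not optimized the dependence on $d$, and we do not claim that the bound is optimal for an individual smooth body.

\appendix
\section{Analysis on ``$\frac pF$-type'' functions}\label{app:div}
We use Chebyshev's growth inequality: a real univariate polynomial $q$ of degree at most $N$ satisfies
\begin{equation}\label{eq:cheb}
|q(t)|\le(2|t|)^N\max_{[-1,1]}|q|,\qquad t\in\R,\ |t|\ge1.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:kernel}}
Write $\sinc t=(\sin t)/t$. Put $a=(\log n)/(200\sqrt d)$ and $J=\lceil LR\rceil$, and take $n_0$ so large that $a\ge eL$. Define
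\[
\Pi(t)=\prod_{j=1}^J\sinc^2\Big(\frac{eLt}j\Big),\qquad
\kappa_1(t)=\frac1Z\sinc^4(at)\,\Pi(t),
\]
where $Z$ makes $\kappa_1$ a probability density. Let $\kappa(w)=\prod_{i=1}^d\kappa_1(w_i)$.

\emph{Normalization.} We use $\sinc t\ge1-t^2/6$. For $|t|\le1/a$ it gives $\sinc(at)\ge5/6$ and
\[
\Pi(t)\ge\prod_{j\ge1}\Big(1-\frac1{6j^2}\Big)^2\ge\Big(1-\frac{\pi^2}{36}\Big)^2.
\]
Thus $1/Z\le Ca$.

\emph{Decay.} Let $r=\lfloor L\min\{|t|,R\}\rfloor\le J$. For $1\le j\le r$ we have $|\sinc(eLt/j)|\le j/(eL|t|)\le1/e$. The other factors are at most $1$, so
\[
\Pi(t)\le e^{-r}\le e^{1-L\min\{|t|,R\}}.
\]
Since $e^s-1\le se^s$, it follows that
\[
\int_\R\big(e^{L\min\{|t|,R\}}-1\big)\kappa_1(t)\,dt
\le\frac{eL}Z\int_\R|t|\sinc^4(at)\,dt\le\frac Ca.
\]
Also $\min\{|w|,R\}\le\sum_i\min\{|w_i|,R\}$. The integral in the proposition is therefore at most $(1+C/a)^d-1\le C/\log n$.

\emph{Spectrum.} The function $\sinc(ct)$ is the Fourier transform of the uniform probability measure on $[-c,c]$. Hence $\widehat\kappa_1$ is supported in $[-\sigma,\sigma]$, where
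\[
\sigma=4a+2eL\sum_{j=1}^J\frac1j\le4a+2eL\gamma\log n+C.
\]
So $\widehat\kappa$ is supported in the ball of radius
$\sqrt d\,\sigma\le(\frac1{50}+\frac e{100})\log n+C$.
Since $\frac1{50}+\frac e{100}<\frac1{16}$, this radius is at most $T$ for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}
On the unit disc, $\arctan\zeta=\frac1{2i}\log\frac{1+i\zeta}{1-i\zeta}$ is holomorphic, vanishes at $0$, and has real part in $(-\pi/4,\pi/4)$. Expand
\[
e^{s\arctan\zeta}=\sum_{j\ge0}M_j(s)\zeta^j.
\]
Each $M_j$ is a polynomial of degree at most $j$. For real $s$, Cauchy's estimate gives $|M_j(s)|\le e^{\pi|s|/4}$.

Set $\Phi(v,0)=1$. For $\eta\ne0$ put
\[
r=\tanh(2|\eta|),\qquad s=\frac{v^\top\eta}{2|\eta|},\qquad
\Phi(v,\eta)=\sum_{j=0}^kM_j(s)(ir)^j.
\]
The coefficients are bounded and measurable in $\eta$. Since $\arctan(ir)=2i|\eta|$, the full series equals $e^{iv^\top\eta}$. As $|s|\le|v|/2$, the tail is at most
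\[
e^{\pi|v|/8}\,\frac{r^{k+1}}{1-r}\le2^{|v|}\,\frac{e^{-(k+1)(1-r)}}{1-r}.
\]
Finally, $1-r=2/(e^{4|\eta|}+1)\ge e^{-4T}=n^{-1/4}$ and $k+1\ge\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:div}}
\emph{Smoothing.} Define
\[
\widetilde F=\min\{F,e^{LR}\},\qquad\theta(v)=\min\{1,(R+1-|v|)_+\},\qquad G=\theta\widetilde F.
\]
Then $0\le G\le F$ and $\|G\|_1\le(2R+2)^de^{LR}$. Since $F(v)\le e^{L|v|}$, we have $G=F$ for $|v|\le R$.

Put $\mu(w)=L\min\{|w|,R\}$. The function $\log\widetilde F$ is $L$-Lipschitz with values in $[0,LR]$, so
\[
|\widetilde F(v-w)-\widetilde F(v)|\le(e^{\mu(w)}-1)\widetilde F(v).
\]
Moreover, $|\theta(v-w)-\theta(v)|\le\min\{|w|,1\}\le e^{\mu(w)}-1$. Hence
$|G(v-w)-G(v)|\le2(e^{\mu(w)}-1)F(v)$, and Proposition~\ref{prop:kernel} gives
\begin{equation}\label{eq:smooth}
|G*\kappa(v)-G(v)|\le\frac C{\log n}F(v),\qquad v\in\R^d.
\end{equation}

\emph{Replacing the kernel.} By Fourier inversion,
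\[
G*\kappa(v)=\int_{|\eta|\le T}e^{iv^\top\eta}g(\eta)\,d\eta,\qquad g=(2\pi)^{-d}\widehat G\,\widehat\kappa,
\]
and $\|g\|_1\le T^d\|G\|_1$. Define the real polynomial
\[
p(v)=\operatorname{Re}\int_{|\eta|\le T}\Phi(v,\eta)g(\eta)\,d\eta,
\]
of degree at most $k$. By Lemma~\ref{lem:ridge} and $\gamma<1/4$, for large $n$,
\[
|p(v)-G*\kappa(v)|\le2^{|v|}\,T^d(2R+2)^dn^{1/4}\exp(Ln^\gamma-n^{1/4})\le\frac{2^{|v|}}n.
\]
For $|v|\le n$, the inequality $2^t\le1+t$ on $[0,1]$ gives $2^{|v|}\le(1+|v|/n)^n\le F(v)$. Together with \eqref{eq:smooth}, this yields
\[
|p(v)-G(v)|\le\frac C{\log n}F(v),\qquad|v|\le n.
\]
This proves (a). For large $n$ it also proves (b) when $|v|\le n$.

\emph{The remaining region.} In particular, $|p|\le2e^L$ on the unit ball. Applying \eqref{eq:cheb} on lines through the origin proves (c). For $|v|>n$ we have $F(v)\ge2^{n-k}(|v|/n)^k$, so
\[
\frac{|p(v)|}{F(v)}\le2e^L(4n)^k2^{-n}.
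\]
The right side tends to zero because $k\le\sqrt n$. This completes (b). \qed

\section{Approximation error}
\subsection{The partition of unity}\label{app:part}
Let $\epsilon=\delta/(4\sqrt d)$, and let $\xi_1,\dots,\xi_m$ be a maximal $\epsilon$-separated subset of $\partial B$. Then $m\le C\epsilon^{1-d}\le Cn^{d-1}$. Fix a smooth radial function $\chi\ge0$ that equals $1$ on $B$ and vanishes outside $2B$. Put
\[
\beta_j(u)=\sum_\pm\chi\Big(\frac{u/|u|\pm\xi_j}\epsilon\Big),\qquad
b_j=\frac{\beta_j}{\sum_i\beta_i},\qquad z_j=\frac{\xi_j}{\|\xi_j\|}.
\]
By maximality, $\sum_i\beta_i\ge1$. By separation, each point lies in the supports of at most $C$ of the $\beta_i$. These two facts give the derivative bounds in \eqref{eq:part}. If $x\in S$ and $b_j(x)\ne0$, then $\big|x/|x|\pm\xi_j\big|\le2\epsilon$ for one choice of sign. By \eqref{eq:norm} and \eqref{eq:radial}, $\|x\pm z_j\|\le4\sqrt d\,\epsilon=\delta$, as required.

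\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
Let $K^\circ$ be the polar body, so that $\|x\|=\max_{y\in K^\circ}x^\top y$. Consider its cap
\[
\Gamma=\{y\in K^\circ:z^\top y\ge1-\delta\}.
\]
This set is compact and convex. If $y\in K^\circ$ and $z^\top y=1$, then $(1-\delta/2)y$ is an interior point of $\Gamma$. Choose $y_0$ and $A$ as in \eqref{eq:john}, and define
\[
\ell(x)=x^\top y_0,\qquad\psi(w)=\max\{w^\top y:y\in A^{-1}(\Gamma-y_0)\}.
\]
Since $B\subset A^{-1}(\Gamma-y_0)\subset dB$, the function $\psi$ is positively homogeneous and $d$-Lipschitz, and $\psi(w)\ge|w|$. Since $y_0\in K^\circ$, we have $|\ell|\le1$ on $S$. Furthermore,
\begin{equation}\label{eq:support}
\ell(x)+\psi(Ax)=\max_{y\in\Gamma}x^\top y\le1,\qquad x\in S.
\end{equation}
If $x\in U(z)$, choose $y\in K^\circ$ with $x^\top y=1$. Then $z^\top y\ge1-\|x-z\|\ge1-\delta$, so $y\in\Gamma$. Thus \emph{equality holds in \eqref{eq:support} on $U(z)$}. On that patch we also have
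\[
\ell(x)\ge\ell(z)-\delta\ge1-2\delta\ge\tfrac12.
\]

Now set $F(v)=(1+\psi(v)/n)^n$. It satisfies \eqref{eq:class} with $L=d$, because $t\mapsto n\log(1+t/n)$ is $1$-Lipschitz on $[0,\infty)$. Let $p$ be given by Theorem~\ref{thm:div}, and put
\[
v(x)=\frac{nAx}{\ell(x)},\qquad P(x)=\ell(x)^k\,p(v(x)).
\]
Since $\deg p\le k$, the function $P$ extends to a form of degree $k$. Where $\ell\ne0$ we have $D=\ell^n\,p(v)$.

Let $x\in S$ with $\ell(x)>0$. By \eqref{eq:support},
\begin{equation}\label{eq:ratio}
\ell(x)^nF(v(x))=\big(\ell(x)+\psi(Ax)\big)^n\le1,
\end{equation}
with equality on $U(z)$. Part (b) of Theorem~\ref{thm:div} gives $|D(x)|\le2$. Inequality \eqref{eq:support} also gives $|Ax|\le1-\ell(x)$, so part (c) yields
\[
|P(x)|\le C\big(2\max\{\ell(x),n|Ax|\}\big)^k\le C(2n)^k.
\]
Both bounds extend to all of $S$ by symmetry and continuity. This proves (ii).

For $x\in U(z)$ we have $|v(x)|\le n(1-\ell(x))/\ell(x)\le4n\delta=R$. Equality in \eqref{eq:ratio} gives $D(x)=p(v(x))/F(v(x))$. Part (a) now proves (i). \qed

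\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}
We use the multivariate Jackson theorem in the following form.

\begin{lemma}[see \cite{BBL}]\label{lem:jackson}
Let $r\ge0$ be an integer, and let $G\in C^r(\R^d)$ vanish outside $5B$. For each $N\ge1$ there is a polynomial $q$ of total degree at most $N$ such that
\[
\max_{5B}|G-q|\le\frac{C(d,r)}{N^r}\max_{|\alpha|=r}\ \sup_{|u-u'|\le1/N}|\partial^\alpha G(u)-\partial^\alpha G(u')|.
\]
\end{lemma}

Write $b=b_j$, and take $\ell,P,D$ from Proposition~\ref{prop:one} with $z=z_j$. Fix a smooth function $\rho:\R^d\to[0,1]$ that equals $1$ for $d^{-1/2}\le|u|\le4$, and vanishes near the origin and outside $5B$. Define
\[
G_f(u)=\rho(u)f(u/\|u\|),\qquad G_b(u)=\rho(u)b(u),\qquad N=\lfloor n/4\rfloor,
\]
with $G_f(0)=G_b(0)=0$.

By \eqref{eq:radial}, the Euclidean modulus of continuity of $G_f$ at $t$ is at most $\omega(f,Ct)+Ct\|f\|_\infty$. Lemma~\ref{lem:jackson} with $r=0$, together with \eqref{eq:mod}, gives $q_f$ of degree at most $N$ with
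\begin{equation}\label{eq:qf}
\max_{5B}|G_f-q_f|\le C\Big(\omega\big(f,\tfrac1n\big)+\frac{\|f\|_\infty}n\Big).
\end{equation}
Next take $r=\lceil d/\gamma\rceil$, which depends only on $d$. By \eqref{eq:part}, the derivatives of $G_b$ of order $r$ are bounded by $C\delta^{-r}$. So there is $q_b$ of degree at most $N$ with
\begin{equation}\label{eq:qb}
\max_{5B}|G_b-q_b|\le C(n\delta)^{-r}\le Cn^{-d}.
\end{equation}
On $5B$ we then have $|q_f|\le C\|f\|_\infty$ and $|q_b|\le C$. The product $q=q_fq_b$ has degree at most $n/2\le n-k$. Consequently
\[
h(x)=P(x)\,\ell(x)^{n-k}\,q\Big(\frac x{\ell(x)}\Big)=D(x)\,q\Big(\frac x{\ell(x)}\Big)
\]
extends to a form of degree $n$.

Both $h$ and $bf$ have the parity of $n$, and $b$ is even. By symmetry and continuity it suffices to estimate $h-bf$ at points $x\in S$ with $\ell(x)>0$. Put $u=x/\ell(x)$.

\emph{Part (I): $\ell(x)\ge1/4$.} Here $1\le\|u\|\le4$, so $\rho(u)=1$ by \eqref{eq:norm}. Thus $G_f(u)=f(x)$ and $G_b(u)=b(x)$. Write
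\begin{align*}
h(x)-b(x)f(x)={}&D(x)\,q_f(u)\,\big(q_b(u)-b(x)\big)\\
&+b(x)\,D(x)\,\big(q_f(u)-f(x)\big)+b(x)f(x)\big(D(x)-1\big).
\end{align*}
Since $|D|\le2$, the first two terms are bounded as required by \eqref{eq:qb} and \eqref{eq:qf}. If $b(x)\ne0$, then $x\in U(z_j)$, because $\ell<0$ on $U(-z_j)$. By Proposition~\ref{prop:one}(i), the third term is at most $Cb(x)\|f\|_\infty/\log n$ in absolute value.

\emph{Part (II): $0<\ell(x)<1/4$.} Here $b(x)=0$. The polynomial $t\mapsto q(4tx)$ has degree at most $n-k$ and is bounded by $C\|f\|_\infty$ on $[-1,1]$. Applying \eqref{eq:cheb} at $t=1/(4\ell(x))$ gives
\[
|q(u)|\le C\|f\|_\infty\,(2\ell(x))^{-(n-k)}.
\]
By Proposition~\ref{prop:one}(ii),
\[
|h(x)|\le C\|f\|_\infty(2n)^k\,2^{-(n-k)}\le C\|f\|_\infty n^{-d}.
\]
Taking $h^{(j)}=h$ completes the proof. \qed

\section{Lower bound: proof of Theorem~\ref{thm:lower}}\label{app:lower}
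We show that a form cannot follow a corner below the scale $1/(n\log n)$. The same scale appears in Markov inequalities for forms on normed spaces \cite{Har}. In this appendix, constants may depend on $K$ and $z$.

We may assume $f(z)=1$. Fix $h\in H_n$ and put
\[
\tau=\log n\ge1,\qquad\epsilon=\|f-h\|_\infty+\omega(f,1/n).
\]
We must prove $\epsilon\ge c/\tau$, so we may also assume $\epsilon\le1/\tau$.

\emph{Restriction to a line.} There are distinct $y_+,y_-\in K^\circ$ with $z^\top y_\pm=1$. They are linearly independent, so some $w\in\R^d$ satisfies $w^\top y_\pm=\pm1$. Put $M=\|w\|\ge1$. For real $s$ define
\[
\nu(s)=\Big\|z+\frac snw\Big\|,\qquad x_s=\frac{z+sw/n}{\nu(s)}\in S.
\]
Testing against $y_\pm$, and using the triangle inequality and \eqref{eq:radial}, we get
\begin{equation}\label{eq:line}
1+\frac{|s|}n\le\nu(s)\le1+\frac{M|s|}n,\qquad\|x_s-z\|\le\frac{2M|s|}n.
\end{equation}
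Consider the real polynomial
\[
Q(s)=h\Big(z+\frac snw\Big)-1=\nu(s)^nh(x_s)-1.
\]
By \eqref{eq:mod} and \eqref{eq:line}, we have $|h(x_s)-1|\le C(1+|s|)\epsilon$ and $0\le\nu(s)^n-1\le M|s|\,\nu(s)^n$. Since $\epsilon\le1/\tau\le1$, it follows that
\begin{equation}\label{eq:major}
|Q(s)|\le C\,|s+i/\tau|\,e^{W(s)},\qquad W(s)=n\log\Big(1+\frac{M|s|}n\Big),\quad s\in\R.
\end{equation}

\emph{A bound on a complex disc.} We claim that, for some constant $C_1\ge M$,
\begin{equation}\label{eq:disc}
|Q(\zeta)|\le C_1/\tau,\qquad\zeta\in\mathbb C,\ |\zeta|\le1/\tau.
\end{equation}
The rational function $Q(\zeta)/(\zeta+i/\tau)$ has no pole in the closed upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values, as one checks for each linear factor. Let $\zeta=\xi+i\eta$ with $\eta>0$ and $|\zeta|\le1/\tau$. By \eqref{eq:major},
\[
\log\Big|\frac{Q(\zeta)}{\zeta+i/\tau}\Big|\le C+\frac1\pi\int_\R\frac{W(\xi+\eta t)}{1+t^2}\,dt.
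\]
The function $W$ is subadditive and increases with $|s|$, so $W(\xi+\eta t)\le M+W(t/\tau)$. Splitting the integral at $t=n\tau$ gives
\[
\int_0^\infty\frac{W(t/\tau)}{1+t^2}\,dt
\le\frac M{2\tau}\log(1+n^2\tau^2)+\frac1\tau\int_1^\infty\frac{\log(1+Mt)}{t^2}\,dt\le C.
\]
This proves \eqref{eq:disc} in the upper half-disc. Conjugation and continuity give the rest.

\emph{The second difference.} Put $\sigma=1/(3C_1\tau)$. By \eqref{eq:disc}, the $j$th Taylor coefficient of $Q$ at $0$ is at most $C_1\tau^{j-1}$ in absolute value. Since $\sigma\tau\le1/3$,
\[
Q(\sigma)+Q(-\sigma)-2Q(0)\le\frac{2C_1}\tau\cdot\frac{(\sigma\tau)^2}{1-(\sigma\tau)^2}\le3C_1\tau\sigma^2=\sigma.
\]
On the other hand, $2M\sigma\le1$. So \eqref{eq:line} gives $h(x_{\pm\sigma})\ge1-\epsilon\ge0$ and $\nu(\pm\sigma)^n\ge1+\sigma$. Also $h(z)\le1+\epsilon$. Hence
\[
Q(\sigma)+Q(-\sigma)-2Q(0)\ge2(1+\sigma)(1-\epsilon)-2(1+\epsilon)\ge2\sigma-6\epsilon.
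\]
Comparing the two bounds, we obtain $\epsilon\ge\sigma/6=1/(18C_1\log n)$. Taking the infimum over $h\in H_n$ completes the proof. \qed

\end{document}
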